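# Variability Helps Random Matching: Sharp Tracking Bounds for Infinite-Server and Processor-Sharing Queues with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor that sees only the arrival and departure timestamps of a queue can track transactions by drawing a uniformly random matching in which every departure follows its arrival. The dependence of its accuracy on the service distribution is studied, for Poisson arrivals and i.i.d. job lengths of finite mean. In infinite-server queues, and in processor-sharing queues with any number of servers, we show that more variable jobs in the convex order make a busy period *easier* to match correctly. Constant job lengths are the worst case at a given load factor. They are also the best case at a given probability of a unit busy period. Hence, the load-factor and unit-batch heuristics for instrumentation correspond to sharp lower and upper bounds on one quantity. For infinite-server and single-server processor-sharing queues with arrival rate $\lambda$ and job length $T$, the accuracy lies between those of constant-length queues with loads $-2\log\mathbb E e^{-\lambda T/2}$ and $-\log\mathbb E e^{-\lambda T}$. Neither exponent can be improved. We deduce a certificate of optimal allocation and the exact worst-case loss of each heuristic under this matching rule. The same argument shows that variability stochastically reduces the maximum queue length in a processor-sharing busy period.

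## 1. Introduction

An uninstrumented component of a distributed system records when transactions enter and leave, but not which departure belongs to which arrival. If the component processes transactions in parallel, the monitor has to guess. Anandkumar, He, Bisdikian and Agrawal [1] model such components as queues, and measure accuracy by the probability of matching a whole busy period correctly. A limited instrumentation budget should go to the queues of lowest accuracy. Since accuracy is hard to compute, they rank queues either by load factor or by the *unit-batch probability* that a busy period contains one transaction.

One of their policies is random matching, which needs almost no information about the service distribution. Their comparisons for it assume that the jobs at one queue are stochastically longer than those at the other. This leaves out any two queues with the same arrival rate and mean job length but different service distributions. Intuition suggests that the more variable queue is harder to track, since it reorders more.

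We ask three questions. Does variability in fact hurt random matching? Which service distribution is the hardest to track? What do the two heuristics guarantee when the service distributions are not ordered at all?

### 1.1 Technical Approach and Contributions

**Model:** We consider Poisson arrivals to a queue that serves all present jobs at a common speed. This covers infinite-server queues and processor sharing with one or several servers.

**Effect of variability:** Variability never hurts random matching (Theorem 1). Among queues with the same discipline and convex-ordered normalized job lengths, the least variable ones should be instrumented first.

**Sharp bounds:** Let $\Psi(r)$ be the accuracy with constant job lengths at load $r$. For every service distribution with load $\rho$ and unit-batch probability $u$,
$$\Psi(\rho)\le P^{\rm RAND}\le\Psi(-\log u).$$
For infinite-server and single-server processor-sharing queues, $\rho$ can be lowered to $-2\log\mathbb E e^{-\lambda T/2}$, and the exponents are then optimal (Theorem 2). In particular, every stable $M/GI/1$ processor-sharing queue has accuracy above $0.453$, and this constant cannot be raised to $0.456$.

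**Allocation:** The worst-case loss of the unit-batch heuristic per instrumented queue is a constant below $0.172$, which we identify. For the load-factor heuristic it is $1$ (Theorem 3).

**Approach:** We differentiate the accuracy with respect to the service distribution. The derivative is a function of the length of one distinguished job. Cutting that job in two, and reversing time on one side, writes the derivative as a mixture of products of two success probabilities. Monotonicity of these probabilities then gives convexity of the derivative.

**Non-goals:** We do not treat FIFO matching or non-Poisson arrivals. For maximum-likelihood matching we obtain lower bounds only.

### 1.2 Related Work

Matching policies for timestamps were studied in [2], and the allocation problem is from [1]. Theorems 2, 5 and 6 of [1] concern random matching under the usual stochastic order, and are stated for renewal arrivals. Our Theorem 1 needs Poisson arrivals but only the weaker increasing concave order.

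Lemma 2 and Theorem 4 of [1] assert that a queue that is smaller in the convex order has the larger unit-batch probability. That inequality has to be reversed, because $e^{-x}$ is convex. We use no comparison result from [1].

Rose, Mian and Song [3], working on timing channels, give the product formula for the number of causal matchings in Lemma 1. They also show that exponential delays make all such matchings equally likely.

Huffer [4] orders supermodular functionals of the $M/G/\infty$ occupancy process by the convex order of service times, and Makowski [5] compares busy-period lengths. The infinite-server case of Theorem 1 is close in spirit to [4]. That setting has independent sojourn times, which processor sharing lacks. Koole, Nuyens and Righter [6] show that variability reduces the busy-period maximum under preemptive last-come first-served disciplines, using their recursive structure. Theorem 1 gives the counterpart for processor sharing. To our knowledge, this counterpart, the comparison of tracking accuracies and the bounds of Theorem 2 are new.

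We use three classical tools: the time change of Kitayev and Yashkov for processor sharing (see [7]), time reversal [8], and insensitivity [9].

*Organization:* Sections 2 and 3 set up the model and the matching rule. Section 4 develops the sensitivity formula. Section 5 contains the comparison and the bounds, and Section 6 applies them to allocation. Section 7 gives a numerical example and Section 8 concludes. Longer proofs are in the appendices.

## 2. System Model and Formulation

Throughout, "increasing" and "decreasing" are meant in the weak sense.

### 2.1 System Model

Jobs arrive in a Poisson process of rate $\lambda$. Their lengths are i.i.d. copies of $T>0$, with finite mean, independent of the arrivals. When $n$ jobs are present, each is served at speed $s(n)$. We call the system a *sharing queue* if
$$s(1)=1,\qquad s(n)\text{ is decreasing},\qquad n\,s(n)\text{ is increasing}.\tag{1}$$
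Examples are the infinite-server queue (INF, $s\equiv1$), the processor-sharing queue (PS, $s(n)=1/n$), and processor sharing with $\ell$ servers ($s(n)=\min(1,\ell/n)$).

We rescale time so that the arrival rate is one and the job length is $S=\lambda T$. Stability is not assumed. A busy period that never ends counts as a tracking failure, and its maximum is taken to be infinite.

| Symbol | Meaning |
|---|---|
| $S$, $F$, $\bar F$ | normalized job length, its distribution and its tail |
| $\rho=\mathbb E S$ | load factor |
| $B$ | number of jobs in a busy period |
| $u=\mathbb P[B=1]=\mathbb E e^{-S}$ | unit-batch probability |
| $n_i$ | number of jobs found by the $i$th arrival of a busy period |
| $M$ | maximum number of jobs present in a busy period |
| $P^{\rm RAND}$ | probability that random matching is correct on a whole busy period |
| $\Psi(r)$ | value of $P^{\rm RAND}$ for $S\equiv r$, with the same speeds |

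*Table 1: Notation. An index $k$ refers to queue $Q_k$.*

### 2.2 Problem Formulation

We are given finitely many sharing queues, each with Poisson input, and may instrument $E$ of them. An instrumented queue is tracked without error. Following [1], we seek a set $\mathcal I$ of size $E$ that maximizes
$$E+\sum_{k\notin\mathcal I}P^{\rm RAND}(k).\tag{2}$$
The *load-factor heuristic* selects the $E$ largest values of $\rho_k$. The *unit-batch heuristic* selects the $E$ smallest values of $u_k$. The *loss* of a selection is the amount by which it falls short of the maximum of (2).

## 3. Timestamp-based Tracking

### 3.1 Random Matching

A matching of the arrivals and departures of a busy period is *causal* if each arrival precedes its assigned departure. In this paper, random matching draws a causal matching uniformly.

This is exactly the rule of [1] when $T$ has a positive density on $(0,\infty)$, as for the Weibull distributions simulated there. For smaller supports, the rule of [1] also discards matchings of zero likelihood, which can only raise its accuracy. Our lower bounds then still apply to it, but our other results concern the causal rule only.

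In particular, $\Psi(r)<1$, because the monitor does not know that the lengths are constant. Section 4.2 shows that $\Psi(r)$ is a limit of accuracies for positive densities.

### 3.2 Tracking Accuracy

**Lemma 1 (Number of Causal Matchings [3]).** *A finite busy period has $\prod_{i=2}^B(n_i+1)$ causal matchings. Hence*
$$P^{\rm RAND}=\mathbb E\Big[\prod_{i=2}^B\frac1{n_i+1};\ B<\infty\Big].$$

*Proof:* Assign the arrivals from last to first. The $i$th arrival is followed by $B-i+1+n_i$ departures, of which later arrivals have taken $B-i$. □

We treat a slightly more general quantity. For a decreasing sequence of weights $w(n)\in[0,1]$, put
$$Z(F)=\mathbb E\Big[\prod_{i=2}^Bw(n_i);\ B<\infty\Big].$$
The *matching weights* $w(n)=1/(n+1)$ give $Z=P^{\rm RAND}$. The weights $w(n)=\mathbf 1\{n<K\}$ give $Z=\mathbb P[M\le K]$.

## 4. Preliminaries: Sensitivity of a Busy Period

### 4.1 A Killed Process

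During a busy period, run a clock at the common service speed. On this *virtual clock*, each job stays for exactly its length, and arrivals occur at rate $a_n=1/s(n)$ when $n\ge1$ jobs are present. Put
$$\beta_n=a_nw(n),\qquad\kappa_n=a_n(1-w(n)),\qquad a_0=\beta_0=\kappa_0=0.$$
Both $a_n$ and $\kappa_n$ are increasing. By (1), $a_n/n$ is decreasing, so
$$a_n\le n,\qquad a_{n+1}-a_n\le1.\tag{3}$$
We assume that $\bar\beta=\sup_n\beta_n<\infty$. This holds for both choices of weights above, and $\bar\beta\le1$ for the matching weights.

The *killed process* has as its state a finite multiset $R$ of residual lengths, each decreasing at unit rate. When $|R|=n$, a job with distribution $F$ is added at rate $\beta_n$, and the process is killed at rate $\kappa_n$. By (3) there is no explosion. The process *succeeds* if it becomes empty without being killed.

Let $V(R)$ be the probability of success from $R$. Write $V_x(R)=V(R\cup\{x\})$ for $x>0$, and $V_0=V$. Then $V(\emptyset)=1$ and $Z(F)=\int V_x(\emptyset)F(dx)$.

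**Lemma 2 (Cost of One Extra Job).**

*(a) Adding jobs, lengthening jobs or lowering the speeds cannot increase $V$.*

*(b) For the matching weights, $V_y(R)\ge e^{-y}V(R)$.*

*(c) For the matching weights in a PS queue, $V_y(R)\le e^{-y/2}V(R)$.*

*Proof:* See Appendix A. □

### 4.2 The Sensitivity Function

Represent a job by its interval $(\sigma,\sigma+t)$ on the virtual clock. Let $\mu=d\sigma\,F(dt)$, and let $\mu_0$ be its restriction to intervals containing $0$. The mass of $\mu_0$ is $\rho$. On finite families of such intervals, define
$$\nu=\sum_{n\ge0}\frac{\beta_1\cdots\beta_n}{n!}\,\mu_0^{\otimes n}.$$
The empty family has mass one, and the total mass is at most $e^{\bar\beta\rho}$. For such a family, let $A$ be the multiset of ages $-\sigma$, and $R$ the multiset of residuals $\sigma+t$.

**Lemma 3 (Factorization of the Sensitivity).** *For each $F$ there is a function $\phi_F:(0,\infty)\to[0,e^{\bar\beta\rho}]$ with*
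$$\phi_F(x+y)=\int V_x(A)\,V_y(R)\,d\nu\qquad(x>0,\ y\ge0).\tag{4}$$
*For any two job-length distributions $F,G$, with $F_\theta=(1-\theta)F+\theta G$,*
$$Z(G)-Z(F)=\int_0^1\!\!\int\phi_{F_\theta}\,d(G-F)\,d\theta.\tag{5}$$

*Proof:* See Appendix B. □

By (5), any shape property shared by all the functions $\phi_F$ yields a comparison of queues. Identity (4) supplies these properties.

**Lemma 4 (Shape of the Sensitivity).**

*(a) $\phi_F$ is decreasing and convex.*

*(b) For the matching weights, $\phi_F(x)$ is a concave function of $e^{-x}$.*

*(c) For the matching weights in an INF or PS queue, $\phi_F(x)$ is a convex function of $e^{-x/2}$, and is strictly convex in $x$.*

*Proof:* See Appendices C and D. □

For the matching weights, (4) and Lemma 2(b) give $\phi_F(x+y)\ge e^{-y}\phi_F(x)$. So $\phi_F$ is Lipschitz with constant $e^\rho$. By (5), for any coupling of $S\sim F$ and $S'\sim G$,
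$$|Z(F)-Z(G)|\le e^{\max(\mathbb ES,\,\mathbb ES')}\,\mathbb E|S-S'|.\tag{6}$$
In particular, $\Psi$ is continuous.

Now multiply $S$ by an independent mean-one Weibull variable of large shape parameter. This gives a positive density on $(0,\infty)$, keeps the load, and changes the accuracy arbitrarily little. Hence, all infima, suprema and optimal exponents below are unchanged if only positive densities are allowed.

## 5. Comparison and Bounds for Sharing Queues

### 5.1 Comparison Under Convex Order

Write $S\ge_{icv}S'$ if $\mathbb Ef(S)\ge\mathbb Ef(S')$ for every increasing concave $f$ [10]. This holds if $S\ge_{st}S'$. It also holds if $S\le_{cx}S'$, that is, if $S$ has the same mean and is less variable.

**Theorem 1 (Variability Helps).** *For sharing queues $Q_k,Q_m$ with $s_k(n)\le s_m(n)$ for all $n$,*
$$S_k\ge_{icv}S_m\ \Longrightarrow\ u_k\le u_m,\quad P^{\rm RAND}(k)\le P^{\rm RAND}(m),\quad M_k\ge_{st}M_m.$$
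*The inequality between accuracies is strict if $S_k,S_m$ have different distributions and the queues are both INF or both PS.*

*Proof:* The first inequality holds because $e^{-x}$ is decreasing and convex. For the others, Lemma 2(a) reduces the problem to equal speeds. Lemma 4(a) and (5) then give $Z(F_k)\le Z(F_m)$. Apply this with the matching weights, and with $w(n)=\mathbf 1\{n<K\}$ for each $K$.

For strictness, write each $\phi=\phi_{F_\theta}$ as $\phi(x)=\phi(\infty)+\int(t-x)^+\gamma(dt)$. By Lemma 4(c), the measure $\gamma$ charges every open interval of $(0,\infty)$. The function $\mathbb E(t-S_m)^+-\mathbb E(t-S_k)^+$ is continuous, nonnegative and not identically zero. So $\int\phi\,d(F_m-F_k)>0$ for every $\theta$. □

For example, Weibull distributions of equal mean are convex-ordered, since their distribution functions cross once. In an INF or PS queue at fixed load, the accuracy therefore decreases strictly as the shape parameter grows and service becomes more regular.

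Some assumption on arrivals is needed. With periodic arrivals, constant jobs shorter than the period are tracked perfectly, while exponential jobs of the same mean are not.

### 5.2 Special Case: Constant Job Lengths

Our bounds are expressed through $\Psi$, so we describe it first. It is decreasing by Theorem 1.

**Proposition 1 (The Constant-Length Curve).** *For every sharing queue,*
$$e^{-r}+\tfrac12re^{-2r}\le\Psi(r)\le\Psi_{\rm INF}(r)\le\frac2{1+e^r}.\tag{7}$$
*With $q=1-e^{-r}$, we have $\Psi_{\rm INF}(r)\ge e^{-r}(e^q-1)/q$. As $r\to\infty$, $\Psi_{\rm INF}(r)\sim(e-1)e^{-r}$. With $z=re^{-r}$,*
$$\Psi_{\rm PS}(r)=e^{-r}\Big(1+\frac z2+\frac{7z^2}{24}+\frac{19z^3}{108}+\varepsilon\Big),\qquad0\le\varepsilon\le\frac{19z^4}{108(1-z)}.\tag{8}$$

*Proof:* See Appendix E. □

### 5.3 Sharp Bounds for General Job Lengths

For $c>0$, define the *tilted load*
$$\rho^{(c)}=-\frac1c\log\mathbb E e^{-cS}.$$
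It decreases in $c$ and connects the two heuristics: $\rho^{(c)}\to\rho$ as $c\to0$, and $\rho^{(1)}=-\log u$. Since $e^{-S/2}\ge e^{-S}$, we have
$$\rho^{(1)}\le\rho^{(1/2)}\le\min\big(\rho,\,2\rho^{(1)}\big).\tag{9}$$

**Theorem 2 (Constant Lengths Are Extremal in Both Directions).** *For every sharing queue,*
$$\Psi(\rho)\le P^{\rm RAND}\le\Psi(\rho^{(1)}).\tag{10}$$
*For INF and PS queues,*
$$\Psi(\rho^{(1/2)})\le P^{\rm RAND}\le\Psi(\rho^{(1)}).\tag{11}$$
*All these bounds are attained by constant lengths. For each of INF and PS:*

- *$P^{\rm RAND}\ge\Psi(\rho^{(c)})$ holds for every $F$ if and only if $c\le1/2$;*
- *$P^{\rm RAND}\le\Psi(\rho^{(c)})$ holds for every $F$ if and only if $c\ge1$.*

*Proof:* See Appendix F. □

Hence, an INF or PS queue is exactly as hard to track as a constant-length queue with some load in $[\rho^{(1)},\rho^{(1/2)}]$. By (9), the unit-batch probability alone determines this load within a factor of two, at every traffic level.

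**Corollary 1 (Distribution-Free Guarantees).** *The minimum of $P^{\rm RAND}$ over $M/GI/\infty$ queues of load $\rho$ is asymptotic to $(e-1)e^{-\rho}$ as $\rho\to\infty$. Its infimum over PS queues with $\rho<1$ is $\Psi_{\rm PS}(1)\in(0.453,\,0.456)$.*

*Proof:* Use (10), Proposition 1, and the continuity and monotonicity of $\Psi$. □

The maximum-likelihood (ML) rule maximizes the probability of a correct matching, so it inherits all these lower bounds. On one class of distributions we can identify its worst case.

**Corollary 2 (ML Matching).** *Fix the speeds of a sharing queue and the load $\rho$. Among job lengths with a density that are at least as large in the convex order as the exponential of mean $\rho$, the exponential minimizes the ML accuracy.*

*Proof:* The timestamps determine the queue length, and hence the virtual clock. The likelihood of a causal matching is proportional to the product of the service densities at the virtual durations it implies. The sum of these durations does not depend on the matching. So for exponential jobs all causal matchings are equally likely, and $P^{\rm ML}=P^{\rm RAND}$. For any other job length in the class, $P^{\rm ML}\ge P^{\rm RAND}$, and Theorem 1 applies. □

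This class contains all mixtures of exponentials of mean $\rho$, and all Weibull distributions of mean $\rho$ with shape at most one.

## 6. Optimality of the Allocation Heuristics

Define
$$\delta_*=\sup_{r>0}\big(\Psi_{\rm INF}(r)-e^{-r}\big).$$
Taking $r=\log2$ in Proposition 1 gives $\delta_*\ge\sqrt e-3/2>0.148$. Maximizing $2p/(1+p)-p$ over $p=e^{-r}$ gives $\delta_*\le3-2\sqrt2<0.172$.

**Theorem 3 (Certificates and Worst-Case Losses).** *Consider problem (2).*

*(a) If all queues have the same speeds and the $S_k$ are totally ordered by $\ge_{icv}$, the unit-batch heuristic is optimal.*

*(b) Suppose that all queues are INF or all are PS. A set $\mathcal I$ of size $E$ is optimal if $\rho_k^{(1)}\ge\rho_m^{(1/2)}$ for all $k\in\mathcal I$ and $m\notin\mathcal I$. It suffices that $u_k\le\max(u_m^2,e^{-\rho_m})$ for all such pairs.*

*(c) Over all collections of sharing queues, the supremum of the loss is $E\delta_*$ for the unit-batch heuristic and $E$ for the load-factor heuristic. Both suprema are approached with $2E$ infinite-server queues.*

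*Proof:* See Appendix G. □

Parts (b) and (c) need no order among the service distributions. Part (c) also allows the disciplines to differ between queues.

## 7. Numerical Analysis

We illustrate the bounds on a PS queue with exponential jobs. Let $p_n$ be the expected product of the matching weights during a passage from $n$ to $n-1$ jobs. Conditioning on the first event gives
$$p_n=\Big(1+\rho-\frac{\rho\,p_{n+1}}{n+1}\Big)^{-1},\qquad P^{\rm RAND}=p_1.$$
Table 2 compares this continued fraction with the bounds, evaluated from (8).

| $\rho$ | $u$ | $\Psi(\rho)$ | $\Psi(\rho^{(1/2)})$ | $P^{\rm RAND}$ | $\Psi(\rho^{(1)})$ |
|---|---|---|---|---|---|
| 0.5 | 0.67 | 0.72 | 0.75 | 0.76 | 0.77 |
| 0.9 | 0.53 | 0.50 | 0.58 | 0.61 | 0.64 |

*Table 2: Exponential jobs under processor sharing, to two decimals.*

At both loads, each side of (11) is closer to the true accuracy than the unit-batch approximation $u$.

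## 8. Conclusion

With Poisson arrivals, service variability improves random matching in every sharing queue. Constant lengths are the hardest case at a given load and the easiest case at a given unit-batch probability. This turns the two heuristics of [1] into sharp bounds, and determines their worst-case losses.

Two questions remain. We have proved the lower bound in (11) only for INF and PS queues, and do not know whether it holds for every sharing queue. We also do not know the hardest service distribution for ML matching outside the class of Corollary 2.

## Appendix A. Proof of Lemma 2

Let $\Pi$ be a Poisson process of points $(v,\eta,t)\in(0,\infty)^3$ with intensity $dv\,d\eta\,F(dt)$. Suppose that $n$ jobs are present just before virtual time $v$. The point kills the process if $\eta\le\kappa_n$, adds a job of length $t$ if $\kappa_n<\eta\le a_n$, and is otherwise ignored.

We use the following comparison. Drive two processes by the same points. Suppose that each job of the first is present in the second, with at least the same residual. Suppose also that both thresholds of the first at $n$ jobs are at most those of the second at $n'$ jobs, whenever $n\le n'$.

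A point that kills the first process then kills the second. A point that adds a job to the first either adds it to the second or kills the second. So the inclusion persists until the second is killed, and success of the second implies success of the first. This proves (a).

For the matching weights, $\kappa_n=a_nn/(n+1)$. By (3),
$$\kappa_{n+1}-\kappa_n=(a_{n+1}-a_n)\frac{n+1}{n+2}+\frac{a_n}{(n+1)(n+2)}\le1.$$
For PS we have $a_{n+1}-a_n=1$, so the same expression is at least $1/2$.

Fix $c>0$. Form $\Pi^c$ by deleting the points in the strip $\{v\le y,\ \eta\le c\}$, and lowering by $c$ the heights $\eta$ of the other points with $v\le y$. Then $\Pi^c$ has the law of $\Pi$. It is independent of the event $\Omega_c$ that the strip is empty, which has probability $e^{-cy}$.

Run $X$ from $R$ using $\Pi^c$, and run $X^+$ from $R\cup\{y\}$ using $\Pi$. On $\Omega_c$, the jobs of $X^+$ other than the extra one are driven by $\Pi^c$. When there are $n$ of them, the thresholds are $a_{n+1}-c$ and $\kappa_{n+1}-c$ until time $y$, and $a_n$ and $\kappa_n$ afterwards.

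For $c=1$, these thresholds are at most $a_n$ and $\kappa_n$. So $X^+$ succeeds whenever $\Omega_1$ occurs and $X$ succeeds. This proves (b).

For PS and $c=1/2$, the thresholds are at least $a_n$ and $\kappa_n$. Moreover, $X^+$ is killed outside $\Omega_{1/2}$, since $\kappa_{n+1}\ge1/2$. So success of $X^+$ implies both $\Omega_{1/2}$ and success of $X$. This proves (c). □

## Appendix B. Proof of Lemma 3

Let $\Lambda=\sum_n\mu^{\otimes n}/n!$, a measure on finite families of intervals. It is invariant under translations and reflections of the line. If the intervals are partitioned into classes, $\Lambda$ is the product of the corresponding measures for the classes. Coincident endpoints form a null set, which we ignore. For a family of intervals, $N(v)$ denotes the number that cover $v$.

The density of a successful path of the killed process gives
$$V(R)=\int\exp\Big(-\int_0^\infty a_{N(v)}\,dv\Big)\prod_{(\sigma,\sigma+t)\in\xi}\beta_{N(\sigma-)}\ \Lambda(d\xi).\tag{12}$$
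Here $\xi$ ranges over families of intervals in $(0,\infty)$, and $N$ also counts the initial jobs. Since $\beta_0=0$, arrivals after the queue has emptied are excluded.

**Definition of $\phi_F$.** For a nonempty family $\omega$ with connected union, put
$$H(\omega)=\exp\Big(-\int_{\mathbb R}a_{N(v)}\,dv\Big)\prod_{n\ge1}\beta_n^{J_n},$$
where $J_n$ is the number of jumps of $N$ from $n$ to $n+1$, and $0^0=1$. Put $H=0$ if the union is disconnected. With $\sigma_1=0$, define
$$K_b(t_1,\dots,t_b)=\int_{\mathbb R^{b-1}}H\big(\{(\sigma_i,\sigma_i+t_i)\}_{i\le b}\big)\,d\sigma_2\cdots d\sigma_b.$$
Translating the family so that another interval starts at $0$ is a change of variables that preserves Lebesgue measure. Hence $K_b$ is symmetric.

Split the integral according to which interval starts first, and translate that interval to $0$. After integration over the lengths, the $b$ parts are equal. Comparing with (12),
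$$Z(F)=\sum_{b\ge1}\frac1{b!}\int K_b\,dF^{\otimes b}.\tag{13}$$
Now define
$$\phi_F(x)=\sum_{b\ge1}\frac1{(b-1)!}\int K_b(x,\cdot)\,dF^{\otimes(b-1)}=\int H\big(\xi\cup\{(0,x)\}\big)\,\Lambda(d\xi).$$

**Proof of (4).** Place the distinguished interval at $(-x,y)$. Split $\xi$ into the families $\xi_-$, $\xi_0$ and $\xi_+$ of intervals lying left of $0$, containing $0$, and lying right of $0$. Fix $\xi_0$, with $n$ intervals, ages $A$ and residuals $R$. Then $H$ is the product of a factor from $(0,\infty)$ and a factor from $(-\infty,0)$.

The right factor, including the condition of connectedness, is the integrand of (12) for $V_y(R)$. So it integrates over $\xi_+$ to $V_y(R)$. This includes the case $y=0$.

On the left, $N$ goes from $0$ at $-\infty$ to $n+1$ just before $0$. For $j\ge1$, the jumps $j\to j+1$ therefore outnumber the jumps $j+1\to j$ by one if $j\le n$, and equal them in number otherwise. The union is connected on the left exactly when there is no jump $1\to0$. Hence the left factor is
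$$\beta_1\cdots\beta_n\,\exp\Big(-\int_{-\infty}^0a_{N(v)}\,dv\Big)\prod_{(\sigma,\sigma+t)\in\xi_-}\beta_{N((\sigma+t)+)}.$$
After reflection, this is $\beta_1\cdots\beta_n$ times the integrand of (12) for $V_x(A)$. Integrating over $\xi_-$, and then over $\xi_0$, gives (4). All terms are nonnegative, so the order of integration is immaterial. Since $V\le1$, we also get $\phi_F\le e^{\bar\beta\rho}$.

**Proof of (5).** Let $z_b(\theta)$ be the $b$th term of (13) for $F_\theta$. It is a polynomial in $\theta$, with finite coefficients because $z_b(1/2)\le1$. By symmetry,
$$z_b'(\theta)=\frac1{(b-1)!}\int K_b\ d(G-F)\,dF_\theta^{\otimes(b-1)}.$$
Thus $\sum_b|z_b'(\theta)|\le\int\phi_{F_\theta}\,d(F+G)$, which is bounded uniformly in $\theta$. Integrating over $\theta$ and summing over $b$ gives (5). □

## Appendix C. Proof of Lemma 4

Write $\phi=\phi_F$. Fix $h>0$, and put
$$g(x)=\phi(x)-\phi(x+h),\qquad\Delta_x(A)=V_x(A)-V_{x+h}(A).$$
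Lemma 2(a) gives $\Delta_x\ge0$, and (4) gives
$$g(x+y)=\int\Delta_x(A)\,V_y(R)\,d\nu\qquad(x>0,\ y\ge0).\tag{14}$$
Since $V_y(R)$ decreases in $y$, we have $0\le g(x+y)\le g(x)$. So $\phi$ is decreasing and midpoint convex, hence convex. This proves (a).

Let $\psi=-\phi'_+$, where $\phi'_+$ is the right derivative. For $c>0$, the slope of $\phi$ as a function of $e^{-cx}$ is $e^{cx}\psi(x)/c$. So $\phi$ is concave in $e^{-cx}$ if $e^{cx}\psi(x)$ increases in $x$, and convex in $e^{-cx}$ if it decreases.

For the matching weights, (14) and Lemma 2(b) give $g(x+y)\ge e^{-y}g(x)$. Dividing by $h$ and letting $h\to0$ shows that $e^x\psi(x)$ is increasing. This proves (b).

For (c), we need
$$g(x+y)\le e^{-y/2}g(x).\tag{15}$$
For PS, this follows from (14) and Lemma 2(c). For INF, it is proved in Appendix D. It implies that $e^{x/2}\psi(x)$ is decreasing, which gives convexity in $e^{-x/2}$.

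Finally, the killing rate is at least $1/2$ while any job is present, so
$$V_x(A)\le e^{-x/2}.\tag{16}$$
Hence $e^{-x}\le\phi(x)\le e^{\rho-x/2}$. A positive convex function that tends to zero has strictly negative slope, so $\psi>0$. Since $e^{x/2}\psi(x)$ is decreasing, $\psi$ is strictly decreasing, and $\phi$ is strictly convex. □

## Appendix D. Proof of (15) for Infinite-Server Queues

Here $\beta_n=1/(n+1)$ and $\kappa_n=n\beta_n$ for $n\ge1$. Lemma 2(c) fails in this case, since an extra job costs little when many jobs are present. We show that the empty family alone provides the required decay in (14). Write $Z=Z(F)$.

**Step 1: $\Delta_x(A)\le\Delta_x(\emptyset)$.** Fix a unit-rate Poisson stream of jobs on $(0,\infty)$. Call these jobs and the initial jobs $A$ *ordinary*. Let $N_A(t)$ be the number of ordinary jobs found by an arrival at $t$. Let $\tau_A(x)$ be the first time at or after $x$ with no ordinary job present. Then $V_x(A)=\mathbb EW_A(x)$, where
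$$W_A(x)=\prod_{t<x}\frac1{N_A(t)+2}\ \prod_{x\le t<\tau_A(x)}\frac1{N_A(t)+1},$$
and the products run over arrival epochs. Since $N_A\ge N_\emptyset$ and $\tau_A\ge\tau_\emptyset$, we have $W_A\le W_\emptyset$.

As a function of $x$, $W_A$ is constant between arrival epochs. Let $d_A(t)=W_A(t-)-W_A(t+)$ be its drop at an epoch $t$. There are two cases.

- If $N_A(t)\ge1$, only the factor of that arrival changes. So $d_A(t)=W_A(t+)/(N_A(t)+1)$.
- If $N_A(t)=0$, then $W_A(t+)=W_A(t-)\,Y/2$, where $Y\le1$ depends only on jobs arriving at or after $t$. So $d_A(t)=W_A(t-)(1-Y/2)\ge W_A(t+)$.

Applied to the empty initial state, both cases give $d_\emptyset(t)\ge W_\emptyset(t+)/(N_\emptyset(t)+1)$. This implies $d_A(t)\le d_\emptyset(t)$ when $N_A(t)\ge1$. When $N_A(t)=0$, also $N_\emptyset(t)=0$, and both drops involve the same $Y$. So again $d_A(t)\le d_\emptyset(t)$. Summing over the epochs in $(x,x+h)$ and taking expectations proves the claim.

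**Step 2: $1-V_y(\emptyset)\ge(1-e^{-y})(1-Z/2)$.** Start with one job of length $y$. With probability $1-e^{-y}$, an arrival occurs before it leaves. That arrival kills the process with probability $1/2$. Otherwise it brings a fresh job, and by Lemma 2(a) the probability of success is then at most $Z$.

**Step 3: $\int V(R)\,d\nu\le2-Z$.** Consider an auxiliary infinite-server queue with service distribution $F$ and no killing. Its arrival rate is $1$ when it is empty, and $\beta_n$ when it holds $n\ge1$ jobs.

We use the following case of [9, Theorem 1]. An infinite-server queue with bounded state-dependent arrival rates $\alpha_n$ has a stationary law in which the probability of $n$ jobs is proportional to $\alpha_0\cdots\alpha_{n-1}\rho^n/n!$. Given $n$, the residuals are i.i.d. with density $\bar F/\rho$.

For the auxiliary queue, this law is proportional to the measure $\nu'$ that gives mass one to $\emptyset$ and equals
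$$\frac{\beta_1\cdots\beta_{n-1}}{n!}\prod_{i=1}^n\bar F(r_i)\,dr_i$$
on states with $n\ge1$ jobs. The auxiliary queue is dominated by an $M/GI/\infty$ queue, so it is regenerative with finite mean cycle length. Its idle periods have mean one. By the cycle formula, $\nu'$ restricted to nonempty states is the expected occupation measure of one busy period.

Now place marks on this busy period at rate $\kappa_{|R|}$, without affecting the queue. Up to the first mark, this is the killed process, so some mark occurs with probability $1-Z$. A mark placed in state $R$ is the last one of the busy period with probability $V(R)$. Counting last marks,
$$1-Z=\int_{R\ne\emptyset}\kappa_{|R|}V(R)\,d\nu'\ \ge\ \int_{R\ne\emptyset}\beta_{|R|}V(R)\,d\nu'=\int_{R\ne\emptyset}V(R)\,d\nu.$$
The last equality holds because the residual of an interval has density $\bar F$ under $\mu_0$. Adding the empty family proves the claim.

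**Step 4.** By (14) and Steps 1 and 3, $g(x)\le(2-Z)\Delta_x(\emptyset)$. In the difference $g(x)-g(x+y)$ computed from (14), every family contributes a nonnegative amount. Keeping only the empty family and using Step 2,
$$g(x)-g(x+y)\ge\Delta_x(\emptyset)\,(1-e^{-y})\,\frac{2-Z}2\ge\frac{1-e^{-y}}2\,g(x).$$
This holds for all $x,y>0$. Applying it $j$ times with step $y/j$ gives
$$g(x+y)\le\Big(\frac{1+e^{-y/j}}2\Big)^jg(x).$$
Letting $j\to\infty$ proves (15). □

## Appendix E. Proof of Proposition 1

With constant length $r$, a busy period of $b$ jobs is described by the virtual gaps $x_1,\dots,x_{b-1}\in(0,r)$ between its arrivals. By (3), $\int a_N\le br$. The terms $b=1,2$ of (12) give the first inequality in (7). The second is Lemma 2(a).

For INF, $\int a_N=r+\sum x_j$. Hence
$$e^r\Psi_{\rm INF}(r)=\sum_{b\ge1}\int_{(0,r)^{b-1}}e^{-\sum x_j}\prod_{i=2}^b\frac1{n_i+1}\,dx.$$
Since $1\le n_i\le i-1$, the $b$th term lies between $q^{b-1}/b!$ and $(q/2)^{b-1}$. Summing gives both bounds on $\Psi_{\rm INF}$. For fixed gaps, $n_i=i-1$ once $r$ is large. By dominated convergence, the sum tends to $\sum_{b\ge1}1/b!=e-1$.

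For PS, $\int a_N=br$ and $\beta_n=n/(n+1)$. Measuring the gaps in units of $r$,
$$e^r\Psi_{\rm PS}(r)=\sum_{b\ge1}c_bz^{b-1},\qquad c_b=\int_{(0,1)^{b-1}}\prod_{i=2}^b\frac{n_i}{n_i+1}\,dx,$$
where $n_i=\#\{j<i:\ x_j+\dots+x_{i-1}<1\}$. The $c_b$ are decreasing, with $c_1=1$ and $c_2=1/2$.

The value of $n_3$ is $1$ or $2$, each on a set of volume $1/2$. So $c_3=7/24$. The pair $(n_3,n_4)$ equals $(2,3)$, $(2,2)$, $(2,1)$ and $(1,2)$ on sets of volume $1/6$ each, and $(1,1)$ on a set of volume $1/3$. So
$$c_4=\frac12\Big[\frac16\Big(\frac12+\frac49+\frac13+\frac13\Big)+\frac1{12}\Big]=\frac{19}{108}.$$
Bounding $c_b$ by $c_4$ for $b\ge5$ gives (8). □

## Appendix F. Proof of Theorem 2

Apply (5) with $G$ the point mass at $r$. For every $\theta$, Lemma 4 and Jensen's inequality give the following.

- If $r=\rho$, then $\int\phi_{F_\theta}\,dF\ge\phi_{F_\theta}(r)$.
- If $e^{-r}=\mathbb Ee^{-S}$, then $\int\phi_{F_\theta}\,dF\le\phi_{F_\theta}(r)$.
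- If $e^{-r/2}=\mathbb Ee^{-S/2}$ and the queue is INF or PS, then $\int\phi_{F_\theta}\,dF\ge\phi_{F_\theta}(r)$.

This proves (10) and (11). Since $\Psi$ and $c\mapsto\rho^{(c)}$ are decreasing, the lower bound holds for all $c\le1/2$ and the upper bound for all $c\ge1$.

For the converse, fix $p\in(0,1)$. Let $S_{p,\epsilon}$ equal $\epsilon$ with probability $p$, and $1/\epsilon$ otherwise. By Lemma 1 and (16),
$$\mathbb Ee^{-S}\le P^{\rm RAND}\le\mathbb Ee^{-S/2}.$$
Hence, as $\epsilon\to0$,
$$u\to p,\qquad P^{\rm RAND}\to p,\qquad\rho\to\infty,\qquad\Psi(\rho^{(c)})\to\Psi\big(-\tfrac1c\log p\big).\tag{17}$$

If $c<1$, the last limit is at most $2p^{1/c}$ by (7). This is less than $p$ for small $p$, so the upper bound fails.

If $c>1/2$, take $p=e^{-\zeta}$. By (7), the last limit is at least $1-\zeta/(2c)+O(\zeta^2)$. This exceeds $p$ for small $\zeta$, so the lower bound fails. □

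## Appendix G. Proof of Theorem 3

A selection is optimal when it consists of $E$ queues of smallest accuracy.

(a) By Theorem 1, $u_k$ and $P^{\rm RAND}(k)$ follow the same order. If two comparable distributions have the same $u$, they are equal, by the strictness argument of Theorem 1 applied to $e^{-x}$. So ties do not matter.

(b) By (11),
$$P^{\rm RAND}(k)\le\Psi(\rho_k^{(1)})\le\Psi(\rho_m^{(1/2)})\le P^{\rm RAND}(m).$$
The second condition implies the first by (9).

(c) By (7) and (10), every sharing queue satisfies $u\le P^{\rm RAND}\le u+\delta_*$. Let $\mathcal I$ be the unit-batch selection and $\mathcal I^*$ an optimal one. The loss is
$$\sum_{\mathcal I}P^{\rm RAND}(k)-\sum_{\mathcal I^*}P^{\rm RAND}(k)\le E\delta_*+\sum_{\mathcal I}u_k-\sum_{\mathcal I^*}u_k\le E\delta_*.$$
The loss of any selection is at most $E$.

For sharpness, take $E$ infinite-server queues with $S\equiv r$, and $E$ more with $S=S_{p,\epsilon}$, where $p>e^{-r}$. By (17), for small $\epsilon$ the unit-batch heuristic selects the first group and the load-factor heuristic selects the second.

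As $\epsilon\to0$, the limiting unit-batch loss is at least $E(\Psi_{\rm INF}(r)-p)$. Let $p\downarrow e^{-r}$ and take the supremum over $r$ to obtain $E\delta_*$. The limiting load-factor loss is at least $E(p-\Psi_{\rm INF}(r))$. Let $p\to1$ and $r\to\infty$ to obtain $E$. □
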